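# RIGIDITY THEOREMS FOR SECOND DERIVATIVES OF CONVEX FUNCTIONS IN FINITE DIMENSIONAL ORDERED VECTOR SPACES

Claude

*Autonomous unpublished manuscript*

**Summary.**

We consider functions on an open convex subset of $\mathbb R^n$ which are convex with respect to a closed pointed cone $C\subset\mathbb R^m$ with interior points. If real convex functions converge pointwise, their second derivatives converge weakly, but unless the limit is affine they need not converge in norm. We show that, for $n\ge2$, this is a peculiarity of lattice orders.

For every such $C$ we determine all limits at which pointwise convergence of $C$-convex functions forces local convergence of the second derivatives, in measure or in total variation (Theorem 1). Non-affine limits of the second kind exist exactly if $n\ge2$ and the order is not a lattice order (Theorem 2). For the semidefinite order on matrices of size at least two, $xx^\top$, $X^2$ and $X^{-1}$ are examples. We describe the second derivative of a typical $C$-convex function in the sense of Baire category; it vanishes almost everywhere only for lattice orders or $n=1$ (Theorem 3). For a class of quadratic limits, an error $\varepsilon$ in the function changes the second derivative locally by $O(\varepsilon\log(1/\varepsilon))$ in total variation. For $xx^\top$ on the plane this order is sharp (Theorems 4 and 5).

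The setting is that of Zowe [17], where a lattice order is one of the conditions under which Fenchel's duality theorem survives. Later work on these functions, such as [3], [8], [14], concerns conjugates, subgradients and first derivatives. Here the absence of a lattice order yields regularity which the scalar theory does not have.

Our tools come from compensated compactness. Weak convergence to an extreme point was studied by Visintin [15], and for subspaces without rank-one directions we refer to [13]. The combination of a weak type estimate with positivity is used by Allard [1] and by De Philippis and Rindler [6]. The higher integrability results of [5] concern cones which stay away from the directions of oscillation. The cone in our problem contains such directions, and they span the whole space.

**1. C-convex functions and their second derivatives.**

Let $C\subset\mathbb R^m$ be a closed convex cone with $C\cap-C=\{0\}$ and $C^\circ\neq\emptyset$, and let $C^*$ be its dual cone. The ordered space $\mathbb R^m_C$ is a vector lattice iff $C$ is *simplicial*, that is, generated by a basis.

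Let $\emptyset\ne\Omega\subset\mathbb R^n$ be open and convex. A function $f:\Omega\to\mathbb R^m$ is *$C$-convex* if $f_v:=v^\top f$ is convex for all $v\in C^*$. The set of these functions is denoted by $\mathcal F(\Omega)$. As $C^*$ spans $\mathbb R^m$, they are continuous, and a pointwise convergent sequence in $\mathcal F(\Omega)$ converges locally uniformly. With this convergence, written $f_j\to f$, the space $\mathcal F(\Omega)$ is completely metrizable.

We write $|A|$ for Lebesgue measure, $|\mu|$ for the total variation of a measure, and $B_r$ for the open ball of radius $r$ about $0$. The letter $c$ stands for positive constants.

Let $Q$ be the space of homogeneous quadratic maps $H:\mathbb R^n\to\mathbb R^m$, with a Euclidean norm, and put
$$Q_+=\{H\in Q\mid H(\xi)\in C\text{ for all }\xi\}.$$
Fix $e\in C^\circ$. Then $E(\xi):=|\xi|^2e$ is an interior point of $Q_+$. Fix also $u\in(C^*)^\circ$, and let $\tau(H)$ be the trace of the quadratic form $u^\top H$. It is positive on $Q_+\setminus\{0\}$, so after scaling $u$ we have

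$$(1.1)\qquad |H|\le\tau(H)\quad\text{for }H\in Q_+ .$$

We regard the distributional second derivative $D^2f$ as having values in $Q$, by $\xi\mapsto\partial_\xi^2f$. A continuous $f$ is $C$-convex iff $D^2f$ is a Radon measure with values in $Q_+$. Both parts of its Lebesgue decomposition
$$D^2f=\nabla^2f\,dx+D^2_sf$$
then have values in $Q_+$. By Alexandrov's theorem, for almost every $x$,

$$(1.2)\qquad f(x+z)=f(x)+f'(x)z+\tfrac12\nabla^2f(x)(z)+o(|z|^2).$$

These facts follow from the scalar ones [7, Chapter 6], applied to the $f_v$.

Fix a probability density $\rho\in C_c^\infty(\Omega)$ and put, for $0<\delta<1$,
$$T_\delta f(x)=\int f((1-\delta)x+\delta z)\,\rho(z)\,dz .$$
This is a smooth element of $\mathcal F(\Omega)$. Its second derivative at $x$ is $(1-\delta)^2$ times the integral of the probability density $y\mapsto\delta^{-n}\rho(x+(y-x)/\delta)$ against $D^2f$. By continuity of $f$ and the differentiation theorem for measures,

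$$(1.3)\qquad T_\delta f\to f\quad\text{and}\quad\nabla^2T_\delta f\to\nabla^2f\ \text{ a.e.}\quad\text{as }\delta\to0 .$$

For $\nu\in\mathbb R^n$ and $w\in\mathbb R^m$ let $\nu^2w\in Q$ be the map $\xi\mapsto(\nu^\top\xi)^2w$. Such maps are called *simple*. The vector $w$ need not belong to $C$ or $-C$.

(1.4) **DEFINITION.** $H\in Q_+$ is *rigid* if there is no simple $S\ne0$ with $H+S\in Q_+$ and $H-S\in Q_+$. The set of rigid maps is denoted by $\mathcal R$.

Equivalently, no nonzero simple map lies in the linear subspace
$$L(H)=\{G\in Q\mid H\pm tG\in Q_+\text{ for some }t>0\}.$$
Clearly $0\in\mathcal R$. Since the simple maps of norm one form a compact set, $\mathcal R$ is a Borel set.

Call $(\xi,v)\in\mathbb R^n\times C^*$ a *contact pair* of $H\in Q_+$ if $v^\top H(\xi)=0$. We say that $H$ is *strictly rigid* if

(1.5) *for every $\nu\neq0$, the vectors $v$ occurring in contact pairs $(\xi,v)$ with $\nu^\top\xi\ne0$ span $\mathbb R^m$.*

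Every $G\in L(H)$ satisfies $v^\top G(\xi)=0$ for all contact pairs, and (1.5) says that no nonzero simple map does so. Hence strictly rigid maps are rigid.

**EXAMPLES.** In (a) and (b), $C$ is the cone of positive semidefinite matrices in the space of real symmetric $k\times k$-matrices, $k\ge2$.

(a) $H(\xi)=\xi\xi^\top$ on $\mathbb R^k$ is strictly rigid. Indeed, $(\xi,aa^\top)$ is a contact pair if $a\perp\xi$. The vectors $a\neq0$ orthogonal to some $\xi$ with $\nu^\top\xi\ne0$ form a nonvoid open set, so the corresponding matrices $aa^\top$ span.

(b) Let $f(X)=X^2$ on the symmetric matrices, or $f(X)=X^{-1}$ on $C^\circ$. Then $\nabla^2f(X)(\xi)$ equals $2\xi^2$ or $2X^{-1}\xi X^{-1}\xi X^{-1}$, respectively. For $\xi=bb^\top$ this is a multiple of $(Zb)(Zb)^\top$, with $Z=I$ or $Z=X^{-1}$. For a symmetric matrix $\nu\ne0$ we have $b^\top\nu b\ne0$ on a nonvoid open set. As in (a), $\nabla^2f(X)$ is strictly rigid for every $X$.

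(c) Let $C=\{w\in\mathbb R^4_+\mid w_1+w_2=w_3+w_4\}$, a cone in a space of dimension three. The parallelogram law gives the element
$$H(\xi)=\big(2\xi_1^2,\ 2\xi_2^2,\ (\xi_1+\xi_2)^2,\ (\xi_1-\xi_2)^2\big)$$
of $Q_+$. Its coordinates vanish on four different lines, and any three coordinate functionals span the dual space. So $H$ is strictly rigid.

For general cones we use a result of Aubrun, Lami, Palazuelos and Plávala.

(1.6) **THEOREM.** *Let $C_1,C_2$ be closed pointed convex cones with interior points in finite dimensional spaces, neither of them simplicial. Then some linear map taking $C_1$ into $C_2$ is not a sum of such maps of rank one.*

**PROOF.** See [2, Theorem A and Corollary 1].

(1.7) **LEMMA.** *$\mathcal R\ne\{0\}$ iff $n\ge2$ and $\mathbb R^m_C$ is not a vector lattice.*

**PROOF.** For $n=1$ every $H$ is simple, so only $0$ is rigid. For a lattice we may take $C=\mathbb R^m_+$. A nonzero $H\in Q_+$ then has a coordinate which dominates the square of a nonzero linear form, so it is not rigid.

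In the remaining case, identify $H$ with the linear map $\xi\xi^\top\mapsto H(\xi)$ on the symmetric $n\times n$-matrices. Then $Q_+$ consists of the maps taking the semidefinite cone into $C$, and neither cone is simplicial. As $Q_+$ is generated by its extreme rays, (1.6) gives an extreme ray $\mathbb R_+H$ with $H$ of rank at least two. Now $L(H)=\mathbb RH$, while simple maps have rank at most one. Thus $H$ is rigid.

**2. An estimate near rigid quadratic functions.**

The first lemma is a local form of the Calderón–Zygmund estimate.

(2.1) **LEMMA.** *Let $\pi$ be a linear map from $Q$ to a Euclidean space whose kernel contains no nonzero simple map. If $g\in L^1(B_1,\mathbb R^m)$ and $D^2g$ is a Radon measure, then for all $t>0$*
$$t\,\big|\{x\in B_{1/2}\mid|\nabla^2g(x)|>t\}\big|\le c\,\big(|\pi D^2g|(B_{3/4})+\|g\|_{L^1(B_1)}\big),$$
*where $c$ depends on $\pi$ only.*

**PROOF.** For $\zeta\in\mathbb R^n\setminus\{0\}$ the linear map $\sigma(\zeta):w\mapsto\pi(\zeta^2w)$ is injective. So $p(\zeta)=\det(\sigma^\top\sigma)$ is a homogeneous elliptic polynomial. Put
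$$M(\zeta)z=\zeta^2\big((\sigma^\top\sigma)^{-1}\sigma^\top z\big).$$
Then $M$ is smooth off the origin and homogeneous of degree zero, $pM$ is a polynomial, and $M(\zeta)\sigma(\zeta)w=\zeta^2w$.

First let $g$ be smooth near $\bar B_{2/3}$. The last identity gives
$$p(\partial)\nabla^2g=(pM)(\partial)\,\pi\nabla^2g .$$
Let $h=\pi\nabla^2g$ on $B_{2/3}$ and $h=0$ elsewhere. Define $W$ by $\hat W=M\hat h$, and put
$$K=\|h\|_{L^1}+\|g\|_{L^1(B_{2/3})}.$$
A smooth multiplier of degree zero is of weak type $(1,1)$ [9, Section 7.9], so $t\,|\{|W|>t\}|\le cK$.

Since $p(\partial)W=(pM)(\partial)h$, the difference $V=\nabla^2g-W$ solves $p(\partial)V=0$ in $B_{2/3}$. Fix an integer $s>2+n/2$. The norm of $V$ in $H^{-s}(B_{2/3})$ is at most $cK$: for $W$ use $|\hat W|\le cK$, and for $\nabla^2g$ integrate by parts. The interior estimate for elliptic equations with constant coefficients gives $|V|\le cK$ on $B_{1/2}$. Hence
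$$t\,|\{x\in B_{1/2}\mid|\nabla^2g|>t\}|\le cK .$$

For general $g$ we apply this to mollifications of radius less than $1/12$. For these, $K$ is at most the bracket in the assertion. Their second derivatives tend to $\nabla^2g$ almost everywhere, and Fatou's lemma completes the proof.

The second lemma leads from convergence in measure to convergence in norm.

(2.2) **LEMMA.** *Let $f,g\in\mathcal F(\Omega)$, $D_s^2f=0$ and $0\le\phi\in C_c^\infty(\Omega)$. Then*
$$\int\phi\,d|D^2(g-f)|\le\int(g_u-f_u)\,\Delta\phi\,dx+(1+\|\tau\|)\int\phi\,\min\big(|\nabla^2g-\nabla^2f|,|\nabla^2f|\big)\,dx .$$

**PROOF.** For $F,G\in Q_+$ the number $|G-F|-\tau(G-F)$ is at most $(1+\|\tau\|)|G-F|$. By (1.1) it is also at most $|F|+\tau(F)\le(1+\|\tau\|)|F|$. Apply these bounds to $F=\nabla^2f(x)$ and $G=\nabla^2g(x)$. Add the inequality $|D^2_sg|\le\tau(D^2_sg)$, integrate against $\phi$, and use $\tau(D^2(g-f))=\Delta(g_u-f_u)$.

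Now let $H$ be rigid and $q(x)=\frac12H(x)$, so that $\nabla^2q=H$. Choose a linear map $\pi$ such that

(2.3) *the kernel of $\pi$ contains $L(H)$ and contains no nonzero simple map.*

The orthogonal projection with kernel $L(H)$ is one choice. Note that $\pi H=0$. With $d=\dim Q$ we put
$$\omega(\delta)=\max\Big\{\sum_{i=0}^d|\pi G_i|\ \Big|\ G_i\in Q_+,\ \Big|\sum_{i=0}^dG_i-H\Big|\le\delta\Big\}.$$
By (1.1) the maximum is taken over a compact set. If $\sum G_i=H$, then $H\pm G_i\in Q_+$, whence $G_i\in L(H)$ and $\pi G_i=0$. Compactness therefore gives

$$(2.4)\qquad\omega(\delta)\to0\quad\text{as }\delta\to0 .$$

**PROPOSITION 1.** *Let $H$ be rigid and let $\pi$ satisfy (2.3). There is a constant $c$ with the following property. If $\varepsilon>0$, $g\in\mathcal F(B_1)$ and $\|g-q\|_{L^1(B_1)}\le\varepsilon$, then*
$$|D^2(g-q)|(B_{1/4})\le c\,\gamma\log(2+1/\gamma),\qquad\text{where }\gamma=\varepsilon+\omega(c\varepsilon).$$
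*In particular the bound tends to zero with $\varepsilon$.*

**PROOF.** Let $\phi\in C_c^\infty(B_1)$ be a probability density which is positive on $\bar B_{3/4}$, and put $\mu=\phi\,D^2g$. Integration by parts gives
$$|\mu(B_1)-H|\le c\varepsilon .$$
Write $\mu=G\,\tau(\mu)$, where $G(x)\in Q_+$ and $\tau(G(x))=1$. Then
$$\big(\mu(B_1),\,|\pi\mu|(B_1)\big)=\int(G,|\pi G|)\,d\tau(\mu).$$
The integrand lies in the compact set $\{(G,|\pi G|)\mid G\in Q_+,\ \tau(G)=1\}$, which is contained in an affine space of dimension $d$. By Carathéodory's theorem the integral equals $\sum_{i=0}^d(G_i,|\pi G_i|)$ for suitable $G_i\in Q_+$. Hence $|\pi\mu|(B_1)\le\omega(c\varepsilon)$. As $\pi H=0$, we obtain
$$|\pi D^2(g-q)|(B_{3/4})\le c\gamma .$$
Lemma (2.1), applied to $g-q$, now yields
$$\int_{B_{1/2}}\min(|\nabla^2g-H|,|H|)\,dx\le\int_0^{|H|}\min(|B_{1/2}|,c\gamma/t)\,dt\le c\gamma\log(2+1/\gamma).$$
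It remains to use Lemma (2.2) with a test function supported in $B_{1/2}$ and equal to $1$ on $B_{1/4}$. The last assertion follows from (2.4).

**3. Two convergence theorems.**

We first show that oscillations can be introduced wherever rigidity fails.

**PROPOSITION 2.** *Let $f\in\mathcal F(\Omega)$, and let $A\subset\Omega$ be a bounded set of positive measure on which $\nabla^2f\notin\mathcal R$. Then there are smooth $f_j\to f$ in $\mathcal F(\Omega)$ such that $\nabla^2f_j$ does not converge to $\nabla^2f$ in measure on $A$.*

**PROOF.** After shrinking $A$ we may assume that, for a fixed $\kappa>0$, each $x\in A$ admits a simple $S_x$ with
$$|S_x|=\kappa,\qquad\nabla^2f(x)\pm S_x\in Q_+ .$$
Let $0<\eta<1$. By (1.3) we can choose $h=T_\delta f$, $\delta<\eta$, such that $\nabla^2h-\nabla^2f+\eta E$ is interior to $Q_+$ on a subset of $A$ of measure greater than $|A|/2$. For $x$ in this subset, $\nabla^2h(y)+\eta E\pm S_x$ is interior to $Q_+$ at $y=x$, and hence for all $y$ near $x$.

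By Vitali's covering theorem there are finitely many disjoint open balls $U_i\subset\Omega$ and simple maps $S_i=\nu_i^2w_i$ of norm $\kappa$ with
$$\nabla^2h+\eta E\pm S_i\in Q_+\ \text{ on }U_i,\qquad\Big|A\cap\bigcup U_i\Big|>|A|/2 .$$
The last inequality persists for slightly smaller concentric balls $U_i'$. Take $\chi_i\in C_c^\infty(U_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $U_i'$, and put
$$g_\pm(x)=h(x)+\eta|x|^2e\pm N^{-2}\sum_i\chi_i(x)\cos(N\nu_i^\top x)\,w_i .$$
Then, uniformly on $\Omega$,
$$\nabla^2g_\pm=\nabla^2h+2\eta E\mp\sum_i\chi_i\cos(N\nu_i^\top x)\,S_i+O(1/N).$$
For large $N$ the spare term $\eta E$ absorbs the error, so $g_\pm\in\mathcal F(\Omega)$.

On $U_i'$ we have $|\nabla^2g_+-\nabla^2g_-|=2\kappa|\cos(N\nu_i^\top x)|$. As $N\to\infty$, the proportion of any bounded set of positive measure on which $|\cos(N\nu_i^\top x)|\ge\frac12$ tends to $2/3$. So for large $N$,
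$$|\nabla^2g_+-\nabla^2g_-|\ge\kappa$$
on a subset of $A$ of measure at least $|A|/3$.

Letting $\eta\to0$, with $N$ large enough each time, we get two sequences tending to $f$. At least one of them has the required property.

We call $f\in\mathcal F(\Omega)$ *stable* if
$$|D^2(f_j-f)|(K)\to0$$
for every compact $K\subset\Omega$ and every sequence $f_j\to f$ in $\mathcal F(\Omega)$.

**THEOREM 1.** *Let $f\in\mathcal F(\Omega)$.*

(a) *Let $A\subset\Omega$ be bounded and measurable. Then $\nabla^2f_j\to\nabla^2f$ in measure on $A$ for every sequence $f_j\to f$ in $\mathcal F(\Omega)$ iff $\nabla^2f(x)$ is rigid for almost all $x\in A$.*

(b) *$f$ is stable iff $D_s^2f=0$ and $\nabla^2f(x)$ is rigid for almost all $x\in\Omega$.*

**PROOF.** (a): Necessity is Proposition 2. For sufficiency let $f_j\to f$ and $\eta>0$. Consider a point $x\in A$ at which (1.2) holds and $H=\nabla^2f(x)$ is rigid. The functions
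$$g^r(z)=r^{-2}\big(f(x+rz)-f(x)-rf'(x)z\big)$$
belong to $\mathcal F(B_1)$ for small $r$, and tend to $q(z)=\frac12H(z)$ uniformly on $B_1$ as $r\to0$. Define $g_j^r$ by replacing the term $f(x+rz)$ with $f_j(x+rz)$. For fixed small $r$ we have $g_j^r\to g^r$ uniformly on $B_1$.

By Proposition 1, for all small $r$ and all $j\ge j(x,r)$, both $|D^2(g^r-q)|(B_{1/4})$ and $|D^2(g_j^r-q)|(B_{1/4})$ are at most $\eta|B_{1/4}|$. For the ball $U=x+B_{r/4}$ this gives

$$(3.1)\qquad|D^2(f_j-f)|(U)\le2\eta|U|\quad\text{for all large }j .$$

By Vitali's theorem, finitely many disjoint balls of this kind cover $A$ up to measure $\eta$. We may take them inside a fixed bounded open set $A_1\supset A$. Summing (3.1), we get for every $t>0$
$$\limsup_{j\to\infty}\big|\{x\in A\mid|\nabla^2f_j-\nabla^2f|>t\}\big|\le\eta+2\eta|A_1|/t .$$
Since $\eta$ is arbitrary, (a) follows.

(b): If $f$ is stable, approximation by the smooth functions $T_\delta f$ shows that $D^2_sf=0$, and (a) gives rigidity.

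Conversely, let the two conditions hold, and apply Lemma (2.2) with $g=f_j$. The first integral on the right tends to zero by locally uniform convergence. The integrand of the second tends to zero in measure by (a), and it is dominated by the integrable function $\phi|\nabla^2f|$. So $f$ is stable.

**THEOREM 2.** *$\mathcal F(\Omega)$ contains a stable function which is not affine iff $n\ge2$ and $\mathbb R^m_C$ is not a vector lattice. In that case the function can be chosen quadratic.*

**PROOF.** If $0\ne H\in\mathcal R$, then $\frac12H(x)$ is stable by Theorem 1. If $\mathcal R=\{0\}$, the same theorem shows that every stable $f$ has $D^2f=0$. Now apply Lemma (1.7).

**REMARK.** The functions in the Examples of Section 1 are all stable. Example (c) is a statement about real functions. Suppose that four sequences of convex functions on the plane satisfy $a_j+b_j=c_j+d_j$ and converge pointwise to the four terms of the parallelogram law. Then their Hessians converge locally in total variation, although no smoothness is assumed.

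For functions of a matrix which are defined by functional calculus, it is classical that convexity implies additional smoothness (Kraus [11]). In Example (b) the approximating functions need not be of that form, or even be differentiable.

Stability passes to the conjugates
$$f_v^c(y)=\sup\{y^\top x-f_v(x)\mid x\in\Omega\},$$
from which the scalar dual programs in [17] are formed. The gradient of $f_v^c$ assigns to $y$ the minimizer of $f_v(x)-y^\top x$. So the next statement says that these solution maps converge locally in the norm of $BV$.

(3.2) **COROLLARY.** *Assume that $f\in\mathcal F(\Omega)$ is stable and of class $C^2$, that $v\in C^*$, and that $\nabla^2f_v$ is positive definite on $\Omega$. If $f_j\to f$ in $\mathcal F(\Omega)$, then $D^2(f_j)_v^c\to D^2f_v^c$ in total variation on compact subsets of the open set $\nabla f_v(\Omega)$.*

**PROOF.** Put $\varphi=f_v$ and $\varphi_j=(f_j)_v$. Let $B$ be an open ball with closure in $\nabla\varphi(\Omega)$, and let $U=(\nabla\varphi)^{-1}(B)$. By strict convexity of $\varphi$, for large $j$ the suprema defining $\varphi_j^c(y)$, $y$ near $\bar B$, are attained in a fixed compact subset of $\Omega$. Hence $\varphi_j^c\to\varphi^c$ uniformly near $\bar B$.

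By Theorem 1 there are Borel sets $U_j\subset U$ with $|U\setminus U_j|\to0$, on which $\varphi_j$ has an expansion (1.2) and $\nabla^2\varphi_j-\nabla^2\varphi\to0$ uniformly. By convexity, also $\nabla\varphi_j-\nabla\varphi\to0$ uniformly on $U_j$. Thus the sets $\nabla\varphi_j(U_j)$ lie in neighbourhoods of $B$ which shrink to $\bar B$. The absolutely continuous part of the Monge–Ampère measure of $\varphi_j$ has density $\det\nabla^2\varphi_j$ [12, Section 4], so
$$|\nabla\varphi_j(U_j)|\ge\int_{U_j}\det\nabla^2\varphi_j\,dx\to|B| .$$
Consequently $|B\setminus\nabla\varphi_j(U_j)|\to0$.

Let $j$ be large and $y=\nabla\varphi_j(x)$ with $x\in U_j$. Conjugating (1.2) shows that $\varphi_j^c$ has a second order expansion at $y$, with Hessian
$$\nabla^2\varphi_j(x)^{-1}=\nabla^2\varphi^c(y)+o(1),$$
uniformly in $x$. So $\nabla^2\varphi_j^c\to\nabla^2\varphi^c$ in measure on $B$. Lemma (2.2) with $m=1$ finishes the proof.

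**4. The typical C-convex function.**

Zamfirescu [16] proved that the curvature of most convex surfaces vanishes almost everywhere. To find the counterpart for $C$-convex functions we need a gluing construction.

**PROPOSITION 3.** *Let $H\in Q_+$, and let $\emptyset\neq U\subset\Omega$ be open. The functions $g\in\mathcal F(\Omega)$ with $\nabla^2g=H$ on some ball in $U$ are dense in $\mathcal F(\Omega)$.*

**PROOF.** By (1.3) it suffices to approximate a smooth $h\in\mathcal F(\Omega)$. We may assume $0\in U$. Put
$$k(x)=h(0)+h'(0)x+\tfrac12H(x)-h(x),\qquad\psi(x)=\max\big(\sqrt{1+|x|^2}-\sqrt2,\,0\big).$$
The function $\psi$ is convex and vanishes on $B_1$. It satisfies $\psi(x)\le|x|$ and has a positive definite Hessian for $|x|>1$. Take $\chi\in C_c^\infty(B_3)$ equal to $1$ on $B_2$, and for small $r$ set
$$g^r(x)=h(x)+\chi(x/r)k(x)+\Lambda r^2\psi(x/r)\,e .$$

The sum of the first two terms has second derivative $H$ on $B_{2r}$ and $\nabla^2h$ outside $B_{3r}$. On $2r\le|x|\le3r$ its second derivative is bounded independently of $r$, because $k(0)=0$ and $k'(0)=0$. The third term is $C$-convex, and on this annulus its second derivative lies in $c\Lambda E+Q_+$.

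Hence $g^r\in\mathcal F(\Omega)$ for a large $\Lambda$ independent of $r$. Moreover $\nabla^2g^r=H$ on $B_r$, and $g^r\to h$ as $r\to0$.

The *essential range* of $\nabla^2f$ on $U$ is the closed set of those $H$ for which $\{x\in U\mid|\nabla^2f(x)-H|<\eta\}$ has positive measure for all $\eta>0$.

**THEOREM 3.** *All $f$ in a residual subset of $\mathcal F(\Omega)$ have the following properties:*

(1) *$\nabla^2f(x)$ is rigid for almost all $x$, so that $f_j\to f$ in $\mathcal F(\Omega)$ implies $\nabla^2f_j\to\nabla^2f$ locally in measure;*

(2) *on every nonvoid open subset of $\Omega$, the essential range of $\nabla^2f$ is the closure of $\mathcal R$.*

*Thus $\nabla^2f=0$ almost everywhere if $n=1$ or $\mathbb R^m_C$ is a vector lattice. In all other cases $\nabla^2f$ is essentially unbounded on every nonvoid open set.*

**PROOF.** For (1) we use a category argument of the kind employed by Kirchheim [10]. Give the measurable $Q$-valued functions on $\Omega$ the metric
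$$\int_\Omega\min(1,|F-G|)\exp(-|x|)\,dx .$$
The maps $f\mapsto\nabla^2T_\delta f$ into this space are continuous. By (1.3) they converge pointwise to $f\mapsto\nabla^2f$. By Baire's theorem the points of continuity of the limit form a residual set, and Theorem 1 shows that they have property (1).

Fix a ball $U\subset\Omega$, a map $H\in\mathcal R$ and $\eta>0$. Let $\mathcal G$ be the set of those $f$ for which $|\nabla^2f-H|<\eta$ on a subset of $U$ of positive measure. By Theorem 1(a), every $g$ with $\nabla^2g=H$ on some ball in $U$ is an interior point of $\mathcal G$. So $\mathcal G$ has dense interior by Proposition 3.

Intersect these sets over all rational balls $U$, all rational $\eta>0$ and a countable dense set of $H\in\mathcal R$. For $f$ in the intersection, each essential range contains $\bar{\mathcal R}$. The opposite inclusion follows from (1). The last assertions follow from Lemma (1.7), since positive multiples of rigid maps are rigid.

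**5. The rate of convergence.**

**THEOREM 4.** *Let $H$ be rigid and $q(x)=\frac12H(x)$. Let $g\in\mathcal F(B_1)$ and $\|g-q\|_{L^1(B_1)}\le\varepsilon$, where $0<\varepsilon\le\frac12$.*

(a) *If $H$ is strictly rigid, then*
$$|D^2(g-q)|(B_{1/4})\le c\,\varepsilon\log(1/\varepsilon).$$

(b) *If $C$ is semialgebraic, then*
$$|D^2(g-q)|(B_{1/4})\le c\,\varepsilon^\theta .$$

*The constants $c$ and $\theta>0$ do not depend on $g$ or $\varepsilon$.*

**PROOF.** By Proposition 1 we only have to estimate $\omega$.

(a): Choose finitely many contact pairs $(\xi_i,v_i)$ whose functionals $G\mapsto v_i^\top G(\xi_i)$ span those of all contact pairs. By (1.5) the map $\pi G=(v_i^\top G(\xi_i))_i$ satisfies (2.3). On $Q_+$ we have
$$|\pi G|\le\sum_iv_i^\top G(\xi_i).$$
The right side is linear in $G$ and vanishes at $H$. Hence $\omega(\delta)\le c\delta$.

(b): By the Tarski–Seidenberg theorem, $Q_+$ and $\omega$ are semialgebraic. A semialgebraic function of one variable satisfying (2.4) is bounded near $0$ by a positive power of $\delta$. The logarithm is absorbed by lowering the exponent.

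Finally we show that (a) cannot be improved in general. The construction is a staircase of the type used by Conti, Faraco and Maggi [4] to disprove $L^1$-estimates.

**THEOREM 5.** *Let $n=2$, let $C$ be the cone of positive semidefinite $2\times2$-matrices, and let $q(x)=\frac12xx^\top$. There is $c>0$ such that for every small $\varepsilon>0$ some smooth $g\in\mathcal F(\mathbb R^2)$ satisfies*
$$\sup_{B_1}|g-q|\le\varepsilon\qquad\text{and}\qquad|D^2(g-q)|(B_{1/4})\ge c\,\varepsilon\log(1/\varepsilon).$$

**PROOF.** It suffices to obtain the first bound up to a constant factor. Let $J\ge2$ be the largest integer with $4^J\varepsilon\le1$. Choose a smooth function $r$ of period $1$ and mean zero, with $|r|\le1$, which takes each of the values $1$ and $-1$ on a proportion at least $\frac12(1-1/J)$ of a period. Let $\Phi$ be periodic with $\Phi''=r$.

For $1\le j\le J$ let $z_j=x_1$ if $j$ is odd and $z_j=x_2$ if $j$ is even. With frequencies $N_j$ still to be chosen, put
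$$r_j=r(N_jz_j),\qquad P_0=1,\qquad P_j=P_{j-1}(1+r_j),$$
$$d_j=P_{j-1}r_j,\qquad h_j=N_j^{-2}P_{j-1}\Phi(N_jz_j).$$
Let $a$ and $\alpha$ be the sums of the $h_j$ and of the $d_j$ over odd $j$. Let $b$ and $\beta$ be the corresponding sums over even $j$. Since $0\le P_j\le2^j$ and $d_j=P_j-P_{j-1}$,

$$(5.1)\qquad\alpha+\beta=P_J-1\ge-1,\qquad|\alpha+1|\le2^J,\qquad|\beta+1|\le2^J .$$

Choose $N_1,N_2,\dots$ successively very large. The function $P_{j-1}$ has bounded derivatives and does not depend on $N_j$. We can therefore achieve $|a|,|b|\le1$ and

$$(5.2)\qquad|\partial_\xi^2a-\alpha\xi_1^2|\le|\xi|^2,\qquad|\partial_\xi^2b-\beta\xi_2^2|\le|\xi|^2$$

on $\mathbb R^2$. By equidistribution and $(1-1/J)^J\ge\frac14$, we can at the same time achieve that the disjoint sets
$$A_j=\{x\in B_{1/4}\mid r_1=\dots=r_{j-1}=1,\ r_j=-1\}$$
satisfy $|A_j|\ge2^{-j-3}|B_{1/4}|$.

Now define
$$g=q+\varepsilon\big(\operatorname{diag}(a,b)+|x|^2I\big).$$
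Then $|g-q|\le c\varepsilon$ on $B_1$. The off-diagonal entries of $\partial_\xi^2g$ equal $\xi_1\xi_2$. By (5.2) its diagonal entries are at least $s\xi_1^2$ and $t\xi_2^2$, where
$$s=1+\varepsilon(\alpha+1),\qquad t=1+\varepsilon(\beta+1).$$
From (5.1) we get $s,t>0$ and
$$st\ge1+\varepsilon-\varepsilon^24^J\ge1 .$$
So $\partial_\xi^2g$ is positive semidefinite for all $\xi$, and $g$ is $C$-convex.

On $A_j$ we have $d_i=2^{i-1}$ for $i<j$ and $d_i=0$ for $i>j$. For even $j$ this gives $\alpha\ge2^{j-2}$ on $A_j$. By (5.2) the upper left entry of $\partial_1^2(g-q)$ is at least $\varepsilon\alpha$. Therefore
$$|D^2(g-q)|(B_{1/4})\ge c\,\varepsilon\sum_{j\le J,\ j\text{ even}}2^{j-2}|A_j|\ge c\,\varepsilon J\ge c\,\varepsilon\log(1/\varepsilon).$$
This proves Theorem 5.
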